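# A SHORT PROOF OF THE FAST LOCAL CONVERGENCE OF AN INTERIOR-POINT ℓ₂-PENALTY METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Goldfarb [3] analyzed the local convergence of an interior-point ℓ₂-penalty method, assuming Lipschitz Hessians, linear independence, second-order sufficiency, strict complementarity and an eventually constant penalty parameter. We give a short, self-contained analysis in the same setting. Its main step is a single expansion of the merit function, with errors measured by the quadratic form that the algorithm uses to test for descent. For each small fixed barrier parameter $\mu$ we obtain Q-quadratic convergence from within $o(\mu)$ of the barrier solution, as in [3], and also from within $o(\sqrt\mu)$ if the complementarity residual is $o(\mu)$. We obtain overall Q-superlinear convergence under the update conditions of [3] together with a lower bound on the new barrier parameter. That bound is needed by the proof in [3] but is missing from the statement there, and we show that it cannot be dropped.

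**Key words.** nonlinear programming, interior-point method, exact penalty function, second-order correction, quadratic convergence, superlinear convergence

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ be of class $C^2$. The problem to be solved is

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to}\quad c(x)\ge0,\quad g(x)=0.$$

Chen and Goldfarb introduced interior-point ℓ₂-penalty methods for (P) in [2]. In [3] they added two correction steps to their quasi-feasible method in order to obtain fast local convergence [3, Theorems 4.7 and 4.8]. Our purpose is to simplify that analysis. No result of [2] or [3] is used.

We begin with the ingredients of the method. Write $z=(x,u,v)$, $\mathcal L(z)=f(x)-c(x)^\top u+g(x)^\top v$, $C(x)=\operatorname{diag}(c(x))$, $\mathcal U=\operatorname{diag}(u)$ and $e=(1,\dots,1)^\top$. Norms are Euclidean, and a function written without an argument is evaluated at $x$. For $\mu,r>0$, the barrier and merit functions are

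$$\varphi_\mu(x)=f(x)-\mu\sum_i\ln c_i(x),\qquad \Phi_{\mu,r}(x)=\varphi_\mu(x)+r\|g(x)\|.$$

With $\mathcal H=\nabla^2_{xx}\mathcal L(z)$ and $\delta=\|g\|/r$, the residual and the iteration matrix are

$$\mathcal R_\mu(z)=\begin{bmatrix}\nabla_x\mathcal L(z)\\ Cu-\mu e\\ g\end{bmatrix},\qquad \mathcal M=\begin{bmatrix}\mathcal H&-\nabla c&\nabla g\\ \mathcal U\nabla c^\top&C&0\\ \nabla g^\top&0&-\delta I\end{bmatrix}.$$

At a point with $c>0$ and $u>0$, the method uses the three linear systems

$$\begin{aligned}
\mathcal M(d^\circ,\lambda^\circ,y^\circ)&=(-\nabla f,\ \mu e,\ -g),\\
\mathcal M(d,\tilde\lambda,\tilde y)&=(-\nabla f,\ \mu e,\ -g-\delta v),\\
\mathcal M(\hat d,\hat\lambda,\hat y)&=(-\nabla f,\ \mu e,\ \nabla g^\top d-g(x+d)-\delta v).
\end{aligned}\tag{1.1}$$

They give the original step of [2], an approximate Newton step, and its second-order correction. We put

$$z^\circ=(x+d^\circ,\lambda^\circ,y^\circ),\qquad \tilde z=(x+d,\tilde\lambda,\tilde y),\qquad \hat x=x+\hat d,\qquad \hat z=(\hat x,\hat\lambda,\hat y).$$

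Curvature is monitored through the matrices

$$\mathcal S=\nabla c\,C^{-1}\mathcal U\nabla c^\top\succeq0,\qquad \widetilde{\mathcal H}=\mathcal H+\mathcal S+\frac r{\|g\|}\nabla g\nabla g^\top,$$

where the last term is omitted if $g=0$. The method modifies $\mathcal H$ only if the following test fails:

$$h^\top\widetilde{\mathcal H}h\ge\bar\nu\|h\|^2\quad\text{for all }h\quad(\text{restricted to }\nabla g^\top h=0\text{ if }g=0).\tag{1.2}$$

Let $z^*=(x^*,u^*,v^*)$ be a KKT point of (P), and let $\mathcal B=\{i: c_i(x^*)=0\}$. The hypotheses on $z^*$ are those of [3].

**Assumption A.**

- A1. The second derivatives of $f$, $c$ and $g$ are Lipschitz near $x^*$.
- A2. The columns of $\nabla g(x^*)$ and the vectors $\nabla c_i(x^*)$, $i\in\mathcal B$, form a linearly independent family.
- A3. For some $\rho>0$, we have $h^\top\nabla^2_{xx}\mathcal L(z^*)h\ge\rho\|h\|^2$ whenever $h$ is orthogonal to that family.
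- A4. $c(x^*)+u^*>0$.

In [3] the constant $\bar\nu>0$ is left unspecified, and the exact Hessian is taken to pass (1.2) near $z^*$. We make this precise by fixing $\bar\nu\in(0,\rho)$. As in [3], we also fix $\eta>1$, $\nu\in(0,1-1/\eta)$ and $\sigma\in(0,\frac12)$.

The main difficulty is to show that the merit function accepts $\hat x$ in a region of known size, although the derivatives of $\varphi_\mu$ blow up as $\mu\to0$. In [3] this is done by first bounding the primal step by the primal error, using a range-space and null-space decomposition adapted from Wright [10] and a blockwise inversion. The barrier Hessian is then expanded term by term. We need neither of these steps. We write $\varphi_\mu$ in terms of an ordinary Lagrangian, whose derivatives stay bounded, and the scalar function $s-\ln(1+s)$. Every error is then $o(d^\top\widetilde{\mathcal H}d)$, while the predicted decrease is at least $\nu\,d^\top\widetilde{\mathcal H}d$.

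Several ideas are borrowed. Comparing the decrease after a second-order correction with a quadratic model of the Lagrangian is classical for SQP methods; see [7], [4, Section 15.3] and [9]. Measuring steps in the norm given by a barrier Hessian comes from [8], although we use neither convexity nor self-concordance. The Newton estimates of Lemma 2.1 and the argument of Section 3 are streamlined versions of standard ones [1, 3, 6].

Order symbols refer to an arbitrary sequence of pairs $(z,\mu)\to(z^*,0)$ with $c(x)>0$, $u>0$ and $\mu>0$. The index is suppressed, and assertions are meant for all but finitely many terms. Thus $a=O(b)$ means $\|a\|\le Kb$ for some $K$, and $a=o(b)$ means that this holds eventually for every $K>0$.

Section 2 treats one step for a given $\mu$, and Section 3 treats the step that follows a decrease of $\mu$. Section 4 states the algorithm and proves the two convergence theorems. Section 5 gives two examples concerning their hypotheses.

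## 2. Local analysis for a fixed μ

In this section and the next, Assumption A holds, $r$ is fixed and $\mathcal H$ is the exact Hessian.

The Jacobian $\mathcal R_0'(z)$ is $\mathcal M$ with $\delta=0$, and it is Lipschitz near $z^*$ by A1. It is also nonsingular at $z^*$. Indeed, let $(h,a,b)$ be in its kernel. The last two block rows and A4 show that $a_i=0$ for $i\notin\mathcal B$ and that $h$ is orthogonal to the family in A2. Multiplying the first row by $h^\top$ gives $h=0$ by A3, and then A2 gives $a=0$ and $b=0$.

By the inverse function theorem, for small $\mu\ge0$ the equation $\mathcal R_\mu(z)=0$ has a unique solution $z(\mu)$ near $z^*$, and $z(\mu)\to z(0)=z^*$ as $\mu\to0$. Moreover, since $\mathcal R_\mu(z)=\mathcal R_0(z)-\mathcal R_0(z(\mu))$, there is an $L$ independent of $\mu$ such that

$$L^{-1}\|z-z(\mu)\|\le\|\mathcal R_\mu(z)\|\le L\|z-z(\mu)\|\quad\text{for all }z\text{ near }z^*.\tag{2.1}$$

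**LEMMA 2.1.** *As $(z,\mu)\to(z^*,0)$, the matrix $\mathcal M$ is nonsingular and*

*(i) $\tilde z-z=O(\|\mathcal R_\mu(z)\|)$, $\ z^\circ-\tilde z=O(\|d\|)$ and $\hat z-\tilde z=O(\|d\|^2)$;*

*(ii) $\nabla g^\top d=-g+o(\|g\|)$ and $g(\hat x)=o(\|g\|+\|d\|^2)$;*

*(iii) $\mathcal R_\mu(\tilde z)$ and $\mathcal R_\mu(\hat z)$ are $O(\|\mathcal R_\mu(z)\|^2)$, with a constant independent of the sequence.*

*Proof.* Let $R=\mathcal R_\mu(z)$. Since $\|g\|\le\|R\|\to0$, the matrix $\mathcal M=\mathcal R_0'(z)+O(\|R\|)$ has a bounded inverse. The systems (1.1) can be written as

$$\mathcal M(\tilde z-z)=-R,\qquad \mathcal M(z^\circ-\tilde z)=(0,0,\delta v),\qquad \mathcal M(\hat z-\tilde z)=\big(0,0,\,g+\nabla g^\top d-g(x+d)\big).$$

The first gives $\tilde z-z=O(\|R\|)$ and $\nabla g^\top d=-g+\delta(\tilde y-v)=-g+o(\|g\|)$. Hence $g=O(\|d\|)$, and the other two give the rest of (i). By the last block row of the third system in (1.1),

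$$g(\hat x)=g(x+d)+\nabla g^\top(\hat d-d)+O(\|d\|^3)=\delta(\hat y-v)+O(\|d\|^3),$$

which completes (ii). Finally, for $z'\in\{\tilde z,\hat z\}$, Taylor's theorem gives

$$\mathcal R_\mu(z')=R+\mathcal M(z'-z)+O(\|R\|^2)=O(\|R\|^2).$$

The constants here depend only on $r$ and on the problem data near $z^*$. ∎

We shall use the Finsler–Debreu lemma [5]: if a symmetric matrix $P$ is positive definite on the kernel of a symmetric matrix $N\succeq0$, then $P+K_0N\succ0$ for some $K_0>0$.

**LEMMA 2.2.** *There is a constant $K_0$ such that, as $(z,\mu)\to(z^*,0)$,*

$$\mathcal H+\tfrac12\mathcal S+K_0\nabla g\nabla g^\top\succeq\bar\nu I.\tag{2.2}$$

*In particular, the exact Hessian passes the test (1.2).*

*Proof.* By A3 and the lemma just quoted, for some $K_0$ we have

$$\mathcal H+K_0\Big(\sum_{i\in\mathcal B}\nabla c_i\nabla c_i^\top+\nabla g\nabla g^\top\Big)\succ\bar\nu I$$

at $z^*$, and hence near $z^*$. By A4, $u_i/c_i\to\infty$ for $i\in\mathcal B$, which gives (2.2). The test (1.2) follows because $K_0\|g\|\le r$. ∎

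The region of quadratic convergence is described by the quantity

$$\omega(z,\mu)=\mu+\frac{\|z-z(\mu)\|^2+\|C(x)u-\mu e\|}{\mu}.\tag{2.3}$$

Note that $\omega\to0$ implies $(z,\mu)\to(z^*,0)$. Also $\|Cu-\mu e\|\le L\|z-z(\mu)\|$ by (2.1). So the hypothesis of [3], that $\mu\to0$ and $z-z(\mu)=o(\mu)$, implies $\omega\to0$.

**LEMMA 2.3.** *Let $\omega(z,\mu)\to0$, and let $(h,\lambda,y)$ solve any of the systems (1.1). Then, for every $i$,*

$$\nabla c_i^\top h/c_i\to0,\qquad \lambda_i/u_i\to1,\qquad c_i\lambda_i/\mu\to1.$$

*Proof.* We have $c_iu_i/\mu\to1$. Dividing the $i$th equation of the second block row by $c_iu_i$ gives

$$\frac{\nabla c_i^\top h}{c_i}+\frac{\lambda_i-u_i}{u_i}=\frac{\mu}{c_iu_i}-1\to0.$$

Both numerators on the left tend to zero by Lemma 2.1(i), and by A4 one of the denominators is bounded away from zero. So one fraction tends to zero, and therefore both do. ∎

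The merit function is analyzed in terms of four scalars, the last of which is a directional derivative:

$$E=d^\top(\mathcal H+\mathcal S)d,\qquad G=r\|g\|,\qquad Q=d^\top\widetilde{\mathcal H}d,\qquad D=\Phi'_{\mu,r}(x;d).$$

**LEMMA 2.4.** *Let $(z,\mu)\to(z^*,0)$ and $r\ge\eta\|v^*\|$. Then*

$$Q\ge\bar\nu\|d\|^2+\tfrac12d^\top\mathcal Sd+\tfrac12G,\qquad D\le-E,\qquad D\le-\nu Q.$$

*Proof.* Substituting $\nabla g^\top d=-g+o(\|g\|)$ into $Q$, $D$ and (2.2) gives

$$Q=E+G+o(G),\qquad D=\nabla\varphi_\mu^\top d-G+o(G),\qquad E\ge\bar\nu\|d\|^2+\tfrac12d^\top\mathcal Sd-o(G).\tag{2.4}$$

This includes the case $g=0$, in which $\nabla g^\top d=0$. The bound on $Q$ follows.

Eliminating $\tilde\lambda$ from the second system in (1.1) gives $\nabla\varphi_\mu=-(\mathcal H+\mathcal S)d-\nabla g\,\tilde y$. Since $\tilde y\to v^*$,

$$D=-E+\tilde y^\top g-G+o(G)\le-E-(1-1/\eta)G+o(G).$$

Hence $D\le-E$. Since $E\ge-o(G)$ and $\nu<1-1/\eta$, we also have

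$$D+\nu Q\le-(1-\nu)E-(1-1/\eta-\nu)G+o(G)\le0.\qquad∎$$

**THEOREM 2.5.** *Let $\omega(z,\mu)\to0$ and $r\ge\eta\|v^*\|$. Then*

$$c(\hat x)>0\qquad\text{and}\qquad\Phi_{\mu,r}(\hat x)-\Phi_{\mu,r}(x)\le\sigma D.\tag{2.5}$$

*Proof.* By Lemma 2.4, each of $\|d\|^2$, $d^\top\mathcal Sd$ and $\|g\|$ is $O(Q)$. Define the relative changes

$$s_i=\frac{c_i(\hat x)-c_i}{c_i},\qquad t_i=\frac{\nabla c_i^\top d}{c_i}.$$

Since $\hat d=d+O(\|d\|^2)$ and $1/c_i=O(1/\mu)$, we have $s=t+O(\|d\|^2/\mu)$. Now $\|d\|^2=O(\|z-z(\mu)\|^2)=o(\mu)$, and $t\to0$ by Lemma 2.3. Hence $s\to0$, which proves $c(\hat x)>0$. Furthermore,

$$\sqrt\mu\,s=\sqrt\mu\,t+o(\|d\|),\qquad \mu\|t\|^2=(1+o(1))\sum_ic_iu_it_i^2=(1+o(1))\,d^\top\mathcal Sd.$$

Thus $\mu\|s\|^2=d^\top\mathcal Sd+o(Q)$, and so

$$\mu\sum_i\big(s_i-\ln(1+s_i)\big)=\big(\tfrac12+o(1)\big)\mu\|s\|^2=\tfrac12d^\top\mathcal Sd+o(Q).\tag{2.6}$$

Now freeze the multipliers $w=\mu C(x)^{-1}e$ and $v$, and let $\ell(\cdot)=\mathcal L(\cdot,w,v)$. The definitions give the identity

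$$\varphi_\mu(\hat x)-\varphi_\mu(x)=\ell(\hat x)-\ell(x)-v^\top\big(g(\hat x)-g\big)+\mu\sum_i\big(s_i-\ln(1+s_i)\big).\tag{2.7}$$

Because $(x,w,v)\to z^*$, the gradient $\nabla\ell(x)=\nabla\varphi_\mu+\nabla g\,v$ tends to zero, and $\nabla^2\ell=\mathcal H+o(1)$ between $x$ and $\hat x$. Taylor's theorem and $\hat d=d+O(\|d\|^2)$ therefore give

$$\ell(\hat x)-\ell(x)=\nabla\varphi_\mu^\top d+v^\top\nabla g^\top d+\tfrac12d^\top\mathcal Hd+o(\|d\|^2).$$

By Lemma 2.1(ii), $g(\hat x)=o(Q)$ and $g(\hat x)-g=\nabla g^\top d+o(Q)$. So the terms in $v$ cancel up to $o(Q)$, and by (2.6) the right side of (2.7) equals $\nabla\varphi_\mu^\top d+\frac12E+o(Q)$. Add $r\|g(\hat x)\|-G=-G+o(Q)$, and apply (2.4) and Lemma 2.4:

$$\begin{aligned}
\Phi_{\mu,r}(\hat x)-\Phi_{\mu,r}(x)&=D+\tfrac12E+o(Q)\le\tfrac12D+o(Q)\\
&\le\sigma D-(\tfrac12-\sigma)\nu Q+o(Q)\le\sigma D.\qquad∎
\end{aligned}$$

## 3. Local analysis for the overall algorithm

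Here $\mu$ is the value of the barrier parameter just after a decrease.

**THEOREM 3.1.** *Let $(z,\mu)\to(z^*,0)$ with $\mu=o(\|\mathcal R_0(z)\|)$. Then*

$$\mathcal R_\mu(\tilde z)=O(\|\mathcal R_0(z)\|^2)\qquad\text{and}\qquad\tilde z-z^*=o(\|z-z^*\|).$$

*If also $\|\mathcal R_0(z)\|^2=o(\mu)$, then $c(x+d)>0$ and $\tilde\lambda>0$.*

*Proof.* The maps $\mathcal R_\mu$ and $\mathcal R_0$ differ by a vector of norm $\sqrt m\,\mu$. So Lemma 2.1(iii) gives the first estimate, and then $\mathcal R_0(\tilde z)=o(\|\mathcal R_0(z)\|)$. By (2.1) with $\mu=0$, this is the second estimate.

Under the further hypothesis, the middle block of $\mathcal R_\mu(\tilde z)$ gives $c_i(x+d)\tilde\lambda_i=\mu+o(\mu)>0$. The two factors have a positive sum by A4, so both are positive. ∎

## 4. Algorithm and convergence

### 4.1. Algorithm

The following is Algorithm 3.1 of [3], with the same numbering of steps. Its remaining parameters satisfy $\theta,\vartheta,\beta,\varsigma,\kappa_1\in(0,1)$, $\ \gamma,\chi,\kappa_2>1$ and $\bar\kappa>0$. It starts with $c(x^0)>0$, $u^0>0$ and $r_0,\pi_0,\mu_0>0$. Iteration $k$ proceeds as follows, with $z=z^k$ and $r=r_k$.

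1. Stop if $\|\mathcal R_0(z)\|\le\epsilon_{\rm tol}$.
2. If $\|\mathcal R_{\mu_j}(z)\|\le\epsilon_j$, record $k_j=k$, choose decreased values $\mu_{j+1}>0$ and $\epsilon_{j+1}$, and increase $j$ by one. In either case, let $\mu=\mu_j$.
3. Modify $\mathcal H$ if (1.2) fails, so that it holds. Stop if $\mathcal M$ is singular. Compute $z^\circ$ and $\tilde z$.
4. If $\|\mathcal R_\mu(\tilde z)\|\le\epsilon_j$, $c(x+d)>0$ and $\tilde\lambda>0$, end the iteration with $z^{k+1}=\tilde z$, leaving $r_k$ and $\pi_k$ unchanged.
5. Test the conditions
$$\|d-d^\circ\|\le\bar\kappa\max\{\|d\|^\vartheta,\|d\|^{1/\vartheta}\},\qquad D\le-\nu Q.\tag{4.1}$$
If they hold, compute $\hat z$. If (2.5) holds as well, skip Step 6 and let $z^{k+1}$ be $\hat z$ with each $\hat\lambda_i$ projected onto
$$\big[\min\{\theta u_i,\ \mu/c_i(x)\},\ \gamma\mu/c_i(x)\big].\tag{4.2}$$
6. Use the second system in (1.1) if (4.1) holds, and the first otherwise. Along its primal step, take the first length among $1,\beta,\beta^2,\dots$ that keeps $c>0$ and satisfies the Armijo condition for $\Phi_{\mu,r}$ with constant $\sigma$. Take the new multipliers from the same system, projecting those of the inequalities onto (4.2).
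7. Set $(r_{k+1},\pi_{k+1})=(\chi r_k,\varsigma\pi_k)$ if
$$\|d^\circ\|\le\pi_k,\qquad\kappa_1\mu e\le C(x)\lambda^\circ\le\kappa_2\mu e,\qquad r_k<\eta\|y^\circ\|.\tag{4.3}$$
Otherwise leave both unchanged.

In [3] the sign test in Step 4 is printed with $\tilde y$ in place of $\tilde\lambda$. This is a misprint; compare [3, Theorem 3.3]. All iterates satisfy $c(x^k)>0$ and $u^k>0$.

### 4.2. Fast local convergence

As in [3, Section 4.3], we suppose that $\epsilon_{\rm tol}=0$, that the algorithm does not stop, and that $r_k$ is eventually equal to a constant $\bar r$. By Step 7, $\pi_k$ is then eventually equal to a constant $\bar\pi$. The next result contains [3, Theorem 4.7].

**THEOREM 4.1.** *Under Assumption A there are $\tau,K>0$, depending only on the problem, the fixed parameters of the algorithm, $\bar r$ and $\bar\pi$, with the following property. Suppose that $r_k=\bar r$ for all $k\ge l$, that iteration $l$ uses the barrier parameter $\mu$, and that $\omega(z^l,\mu)\le\tau$. Then every iteration $k\ge l$ that uses $\mu$ satisfies*

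$$\|z^{k+1}-z(\mu)\|\le K\|z^k-z(\mu)\|^2\le\tfrac12\|z^k-z(\mu)\|.\tag{4.4}$$

*Thus, if the inner tolerance is zero, $z^k$ reaches $z(\mu)$ or converges to it Q-quadratically. The condition $\omega(z^l,\mu)\le\tau$ holds whenever $\mu$ and $\|z^l-z(\mu)\|/\mu$ are small enough.*

*Proof.* We claim that there is a $\tau_1>0$ such that any iteration with $r_k=r_{k+1}=\bar r$, $\pi_k=\bar\pi$ and $\omega(z^k,\mu)\le\tau_1$ uses the exact Hessian and has $z^{k+1}\in\{\tilde z,\hat z\}$.

If not, take a sequence of offending iterations, possibly from different runs, with $\omega\to0$. By Lemma 2.2 they use the exact Hessian. They therefore do not end in Step 4, and so they reach Step 7. The first two conditions in (4.3) hold by Lemmas 2.1(i) and 2.3. Since the penalty parameter is not increased, $\bar r\ge\eta\|y^\circ\|$, and in the limit $\bar r\ge\eta\|v^*\|$.

Now (4.1) holds by Lemmas 2.1(i) and 2.4, since $d\to0$ and $\vartheta<1$. Condition (2.5) holds by Theorem 2.5, and $\hat\lambda_i$ lies in the interval (4.2) by Lemma 2.3. Hence $z^{k+1}=\hat z$. This contradiction proves the claim.

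After reducing $\tau_1$, Lemma 2.1(iii) and (2.1) provide a $K$ such that every iteration covered by the claim satisfies

$$\max\big\{\|z^{k+1}-z(\mu)\|,\ \|C(x^{k+1})u^{k+1}-\mu e\|\big\}\le K\|z^k-z(\mu)\|^2.\tag{4.5}$$

By (2.3), $\|z^k-z(\mu)\|^2\le\mu\omega\le\omega^2$. So (4.4) holds for these iterations if we also require $\tau_1\le1/(2K)$.

Put $\tau=\tau_1/(1+K)$. If iterations $l,\dots,k$ use $\mu$ and satisfy $\omega\le\tau_1$, then (4.4) and (4.5) give

$$\omega(z^{k+1},\mu)\le\mu+(1+K)\|z^l-z(\mu)\|^2/\mu\le(1+K)\,\omega(z^l,\mu)\le\tau_1.$$

Thus (4.4) follows by induction. The last assertion follows from the remark after (2.3). ∎

For the overall rate, let $\varrho_j=\|\mathcal R_0(z^{k_j})\|$.

**THEOREM 4.2.** *Suppose that $\mu_j\to0$, that $\{z^{k_j}\}$ has a limit point $z^*$ which is a KKT point satisfying Assumption A, and that*

$$\mu_{j+1}=o(\varrho_j),\qquad\varrho_j^2=o(\epsilon_{j+1}),\qquad\varrho_j^2=o(\mu_{j+1}).\tag{4.6}$$

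*Then $k_{j+1}=k_j+1$ for all large $j$, and the iterates converge to $z^*$ Q-superlinearly.*

*Proof.* Along any subsequence with $z^{k_j}\to z^*$, apply Lemma 2.2 and Theorem 3.1 to the pairs $(z^{k_j},\mu_{j+1})$. By (4.6), Step 4 accepts $\tilde z$, which then passes the test in the next Step 2. So along this subsequence

$$k_{j+1}=k_j+1,\qquad z^{k_{j+1}}-z^*=o(\|z^{k_j}-z^*\|).\tag{4.7}$$

The subsequence was arbitrary. Hence there is a ball about $z^*$ such that $\|z^{k_{j+1}}-z^*\|\le\frac12\|z^{k_j}-z^*\|$ whenever $j$ is large and $z^{k_j}$ lies in the ball. Since $z^*$ is a limit point, the whole sequence converges to $z^*$, and (4.7) applies to it. ∎

Theorem 4.8 of [3] is stated under the conditions

$$\mu_{j+1}=o(\varrho_j),\qquad(\epsilon_j+\mu_j)^2=o(\epsilon_{j+1}).\tag{4.8}$$

Its proof invokes [3, Theorem 3.3], which also requires $(\epsilon_j+\mu_j)^2=o(\mu_{j+1})$. Since $\varrho_j\le\epsilon_j+\sqrt m\,\mu_j$, these three conditions imply (4.6). The third follows from (4.8) when $\epsilon_j=O(\mu_j)$, as it is for all the update rules proposed in [3]. We do not prove the statement under (4.8) alone, because Example 2 shows that it is false.

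## 5. Examples and conclusion

Both examples have $p=0$. The three systems (1.1) then coincide, and $r_k$ is constant.

**Example 1.** This example shows that $o(\sqrt\mu)$ cannot be replaced by $O(\sqrt\mu)$ as the admissible distance in Theorem 2.5. Minimize $x_2$ subject to $x_2-x_1^2\ge0$. Assumption A holds at $z^*=(0,0,1)$, and $z(\mu)=(0,\mu,1)$. At $z=(\sqrt\mu,2\mu,1)$ we have $c(x)u=\mu$ and $\|z-z(\mu)\|^2=\mu+\mu^2$. The step is $d=(-\sqrt\mu,-2\mu)$. Thus $c(x+d)=0$, and the full step is rejected.

**Example 2.** This example shows that (4.8) alone is not sufficient. Minimize $f(x)=x-x^2/2+x^3/3$ subject to $x\ge0$. Here $f'$ is convex and $f'\ge\frac34$, and Assumption A holds at $z^*=(0,1)$. Run the algorithm with the least Hessian shift that secures (1.2), and with

$$\epsilon_j=2^{-j},\qquad\mu_0=1,\qquad\mu_{j+1}=\min\{\mu_j/2,\ (x^{k_j})^3\}.$$

First, every $k_j$ exists. Otherwise $\mu$ is eventually fixed and Step 4 never again accepts, so the iteration is an Armijo descent on $\varphi_\mu$. Then $x^k$ stays in a compact subset of $(0,\infty)$, and $u^k$ is bounded by (4.2). Also $d=-\varphi_\mu'(x^k)/\widetilde{\mathcal H}$, where $\widetilde{\mathcal H}\ge\bar\nu$ is bounded. The step lengths are therefore bounded away from zero, and it follows that $\varphi_\mu'(x^k)\to0$, $d\to0$ and $\tilde\lambda-\mu/x^k\to0$. Hence Step 4 eventually accepts, a contradiction.

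Since $\varrho_j\to0$ and $f'\ge\frac34$, we have $z^{k_j}\to z^*$. Conditions (4.8) hold because $\mu_j\le2^{-j}$ and $\varrho_j\ge x^{k_j}u^{k_j}$.

Now suppose that $z^{k_{j+1}}=z^{k_j+1}$ for all large $j$, as [3, Theorem 4.8] asserts. A rejection in Step 4 of iteration $k_j$ would give $u^{k_j+1}\le\gamma(x^{k_j})^2$ by (4.2), whereas $u^{k_{j+1}}\to1$. So Step 4 accepts for all large $j$, and the Hessian is exact by Lemma 2.2.

Let $(x,u)=z^{k_j}$, and let $x^-$ be the preceding primal iterate. The first row of (1.1) at $x^-$ and the convexity of $f'$ give

$$u=f'(x^-)+f''(x^-)(x-x^-)\le f'(x).$$

Solving (1.1) at $(x,u)$, we then find

$$\big(u+xf''(x)\big)(x+d)=\mu_{j+1}+x\big(u-f'(x)\big)+x^2f''(x)\le3x^3-x^2<0.$$

Since $u+xf''(x)\to1$, we have $x+d<0$. So Step 4 rejects, a contradiction.

To conclude, under Assumption A and with an eventually constant penalty parameter, both rates follow from the usual Newton estimates, the curvature bound (2.2) and the identity (2.7). For fixed $\mu$ the argument gives a larger region of quadratic convergence than that of [3]. For the overall rate it identifies the third condition in (4.6) as the one that keeps the full step strictly feasible.
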